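\documentclass[letterpaper, 11 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bK}{{\bf K}}
\newcommand{\bP}{{\bf P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof and a Correction of a Sample Complexity Bound for Nonlinear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bound of Chen and Vaidya on the error of the least squares estimate of a Koopman operator. We prove their inequality, with the same constant, by expanding a single square. The noise parameter must bound the conditional variance of the whole residual vector, as the original derivation also requires. If it bounds only each coordinate, as printed, the theorem is false, and we give a counterexample. Under a conditional bound on each coordinate, we show that the inequality still holds for states sampled independently of the noise. For general data and $N$ basis functions, the missing factor is $N^{1/4}$ up to a logarithm.
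\end{abstract}

\section{Introduction}

Models of nonlinear systems often have to be learned from data. The Koopman operator turns this task into a linear regression: one fixes $N$ functions of the state and fits a matrix that advances them by one time step. This is extended dynamic mode decomposition (EDMD) \cite{EDMD}. How accurate is the fitted matrix after $T$ observations?

Chen and Vaidya \cite[Theorem 7]{CV} answered with a Frobenius norm bound that assumes neither stationarity nor mixing. Their argument follows that of Lokhov et al.\ \cite[Appendix A]{Lokhov} for linear systems. Later finite-data results, such as \cite{Nuske,Philipp,Kachaiev}, use independent or ergodic sampling and have a different form. The argument in \cite{CV,Lokhov} is the simplest earlier one we know for this bound.

This note shortens that argument and repairs the statement. The earlier proofs compute the second moment of each entry of an error matrix as a double sum over time, and then sum over rows and columns. We replace this four-index computation with one expansion of a squared norm, the textbook proof that martingale increments are orthogonal. We keep the error identity and the Cauchy--Schwarz and Markov steps of \cite{CV,Lokhov}, so this is a shortening of their method and not a new method.

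Working without coordinates also exposes a factor $N$ that is dropped in \cite{CV}. \emph{With its noise hypothesis read literally, the theorem of \cite{CV} is false, so we cannot prove it in that form.} Theorem~\ref{thm:main} proves its full conclusion under the hypothesis that the original derivation uses. Proposition~\ref{prop:coord} and two examples settle, up to a logarithm, what remains true under the printed hypothesis. None of these is needed for Theorem~\ref{thm:main}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:results} contains the proofs. The counterexamples are in Section~\ref{sec:eg}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The system is
\[
x_{t+1}=F(x_t,\xi_t),
\]
with independent, identically distributed noise $\xi_t$.

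\begin{definition}[Koopman operator]
For a function $h$ of the state, $[\mU_F h](x)=\mE_\xi\{h(F(x,\xi))\}$.
\end{definition}

Fix real basis functions $\Psi=[\psi_1,\ldots,\psi_N]^\top$. As in \cite{CV}, their span is taken to be invariant throughout.

\begin{assumption}\label{as:closed}
There is a matrix $\bK$ such that $[\mU_F\Psi](x)=\bK^\top\Psi(x)$ for all $x$.
\end{assumption}

The data are pairs $(x_t,y_t)$ with $y_t=F(x_t,\xi_t)$, $1\le t\le T$, where $\xi_t$ is independent of the past
\[
\cF_t=\sigma(x_1,\ldots,x_t,\xi_1,\ldots,\xi_{t-1}).
\]
This covers one trajectory, where $x_{t+1}=y_t$, as well as several. Put
\[
z_t=\Psi(x_t),\qquad \delta_t=\Psi(y_t)-\bK^\top z_t .
\]
Given $\cF_t$, the residual $\delta_t$ has mean zero and its law depends only on $x_t$.

We distinguish three conditions on a number $\Delta>0$, each required for all $t$ and $j$:
\begin{align}
\mE\{|\delta_t|^2\mid x_t\}&\le\Delta, \tag{V1}\label{V1}\\
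\mE\{\delta_{t,j}^2\mid x_t\}&\le\Delta, \tag{V2}\label{V2}\\
\mE\{\delta_{t,j}^2\}&\le\Delta. \tag{V3}\label{V3}
\end{align}

\begin{remark}
The hypothesis printed in \cite{CV} is \eqref{V3}, or \eqref{V2} if its expectation is over the noise alone. The derivation of \cite[Eq.~(14)]{CV} bounds $\mE\{\psi_k(x_t)^2\delta_{t,j}^2\}$ by $\Delta\,\mE\{\psi_k(x_t)^2\}$, which uses conditioning. It then sums over $j$ without incurring a factor $N$, which uses \eqref{V1}. Note that \eqref{V2} implies \eqref{V1} with $N\Delta$ in place of $\Delta$.
\end{remark}

\section{Sample Complexity of the Estimated Operators}\label{sec:results}

Define
\[
S=\sum_{t=1}^T z_tz_t^\top,\qquad M_t=\sum_{s=1}^t z_s\delta_s^\top,
\]
so that $\hat\Sigma_0=S/T$ is the empirical Gram matrix. Let $\tau=\mE\{\Tr S\}$ and $\beta=(\mE\{\|S^{-1}\|_F^2\})^{1/2}$, where $\|S^{-1}\|_F=\infty$ for singular $S$. The error bound in \cite{CV} is $B/\epsilon$, where
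\begin{align*}
B&=\frac{\sqrt\Delta}{\sqrt T}\sqrt{\mE\{\Tr\hat\Sigma_0\}\,\mE\{\|\hat\Sigma_0^{-1}\|_F^2\}}\\
&=\beta\sqrt{\Delta\tau}.
\end{align*}
It asserts nothing unless $\tau$ and $\beta$ are finite, so we assume that they are. Then $S$ is almost surely invertible, and the least squares estimator $\hat\bK=S^{-1}\sum_t z_t\Psi(y_t)^\top$ satisfies
\begin{equation}\label{eq:error}
\hat\bK-\bK=S^{-1}M_T .
\end{equation}

The only computation we need is
\begin{multline}\label{eq:square}
\|M_t\|_F^2=\|M_{t-1}\|_F^2\\
+2z_t^\top M_{t-1}\delta_t+|z_t|^2|\delta_t|^2 .
\end{multline}
Under \eqref{V1}, the last term has mean at most $\Delta\,\mE\{|z_t|^2\}<\infty$. In particular, each $M_t$ is square integrable and all terms are integrable. The middle term has mean zero given $\cF_t$. Summing over $t$ gives
\begin{equation}\label{eq:energy}
\mE\{\|M_T\|_F^2\}\le\Delta\sum_{t=1}^T\mE\{|z_t|^2\}=\Delta\tau .
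\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{V1} and let $\epsilon>0$. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
\|\hat\bK-\bK\|_F\le B/\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:error}, Cauchy--Schwarz and \eqref{eq:energy},
\begin{align*}
\mE\{\|\hat\bK-\bK\|_F\}&\le\mE\{\|S^{-1}\|_2\|M_T\|_F\}\\
&\le\sqrt{\Delta\tau\,\mE\{\|S^{-1}\|_2^2\}}\le B .
\end{align*}
Markov's inequality gives \eqref{eq:main}.
\end{proof}

The condition $T>2N+2$ of \cite{CV} was not used. The proof also allows the smaller norm $\|\hat\Sigma_0^{-1}\|_2$ in the definition of $B$.

The bound transfers to the Perron--Frobenius operator as in \cite[Corollary 8]{CV}. Suppose that the $\psi_i$ are linearly independent in $L_2$, with Gram matrix $\Lambda$. The finite dimensional Perron--Frobenius matrix and its estimate are $\bP=\Lambda^{-1}\bK^\top\Lambda$ and $\hat\bP=\Lambda^{-1}\hat\bK^\top\Lambda$.

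\begin{corollary}
Assume \eqref{V1} and let $\epsilon>0$. With probability at least $1-\epsilon$,
\[
\|\hat\bP-\bP\|_F\le\|\Lambda\|_2\|\Lambda^{-1}\|_2\,B/\epsilon .
\]
\end{corollary}
\begin{proof}
Take norms in $\hat\bP-\bP=\Lambda^{-1}(\hat\bK-\bK)^\top\Lambda$ and use \eqref{eq:main}.
\end{proof}

We now turn to the coordinatewise condition \eqref{V2}. Here Theorem~\ref{thm:main} gives the bound $\sqrt N B/\epsilon$, and weighting the square \eqref{eq:square} improves it. Part (a) below starts from the classical fixed-design variance computation. Part (b) uses the log-determinant argument of Lai and Wei \cite{LaiWei}; see also \cite{APS}.

\begin{proposition}\label{prop:coord}
Assume \eqref{V2} and let $0<\epsilon<1$.

(a) If $(x_1,\ldots,x_T)$ is independent of $(\xi_1,\ldots,\xi_T)$, then with probability at least $1-\epsilon$,
\[
\|\hat\bK-\bK\|_F\le B/\sqrt\epsilon\le B/\epsilon .
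\]

(b) In general, with probability at least $1-\epsilon$,
\[
\|\hat\bK-\bK\|_F\le N^{1/4}\sqrt{2\log(1+\sqrt N)}\;B/\epsilon .
\]
\end{proposition}
\begin{proof}
Let $m=\mE\{\Tr S^{-1}\}$. Cauchy--Schwarz, applied jointly to the expectation and the sum over the eigenvalues of $S$, gives
\begin{equation}\label{eq:eig}
N^2\le\tau m,\qquad m^2\le N\beta^2 .
\end{equation}

(a) We may include all the states in every $\cF_t$. The derivation of \eqref{eq:energy} then applies with $S^{-1}z_t$ for $z_t$ and $N\Delta$ for $\Delta$. Since $\sum_t|S^{-1}z_t|^2=\Tr S^{-1}$, it combines with \eqref{eq:eig} to give
\[
\mE\{\|\hat\bK-\bK\|_F^2\}\le N\Delta m\le\frac{\Delta\tau m^2}{N}\le B^2 .
\]
Apply Markov's inequality to the squared error.

(b) Let $V_t=\beta^{-1}I+\sum_{s\le t}z_sz_s^\top$, which is $\cF_t$-measurable, and let $Q_t=\|V_t^{-1/2}M_t\|_F^2$. Expanding as in \eqref{eq:square} and using $V_t^{-1}\preceq V_{t-1}^{-1}\preceq\beta I$, we get
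\[
\mE\{Q_t\}\le\mE\{Q_{t-1}\}+N\Delta\,\mE\{z_t^\top V_t^{-1}z_t\}.
\]
The determinant formula for a rank-one update gives
\[
z_t^\top V_t^{-1}z_t=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}} .
\]
Put $r=\beta\tau/N$. Summing over $t$ and using concavity of the logarithm,
\begin{align*}
\mE\{Q_T\}&\le N\Delta\,\mE\{\log\det(I+\beta S)\}\\
&\le N^2\Delta\log(1+r).
\end{align*}
Next, $\|\hat\bK-\bK\|_F\le\|S^{-1}V_T^{1/2}\|_2\,Q_T^{1/2}$, and
\[
\|S^{-1}V_T^{1/2}\|_2^2=\|S^{-1}\|_2+\beta^{-1}\|S^{-1}\|_2^2
\]
has mean at most $2\beta$. By Cauchy--Schwarz,
\begin{align*}
(\mE\{\|\hat\bK-\bK\|_F\})^2&\le2\beta N^2\Delta\log(1+r)\\
&=2NB^2\,\frac{\log(1+r)}{r}.
\end{align*}
The last fraction decreases in $r$, and $r\ge\sqrt N$ by \eqref{eq:eig}. Replace $r$ by $\sqrt N$ and apply Markov's inequality.
\end{proof}

\section{Examples}\label{sec:eg}

Both examples use a single trajectory and satisfy Assumption~\ref{as:closed} and $T>2N+2$. The first refutes \eqref{eq:main} under \eqref{V2}, and hence under \eqref{V3}. It rests on a known effect: adaptively chosen regressors can enlarge the error in one direction by a factor that grows with the dimension \cite{Khamaru,Lattimore}. The second shows that no factor depending only on $N$ repairs the bound under \eqref{V3}.

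\noindent{\bf Example 1}: On $[-1,1]$, take
\[
x_{t+1}=(x_t+\xi_t)/2,\qquad x_1=0,
\]
where the $\xi_t$ are fair signs. For a continuous $g:[-1,1]\to[-1,1]^N$ with $g(\pm1)=0$, the formula
\[
\Psi\big((x+s)/2\big)=s\,g(x),\qquad s=\pm1,
\]
defines a continuous $\Psi$ on $[-1,1]$. Assumption~\ref{as:closed} holds with $\bK=0$, and
\[
\delta_t=z_{t+1}=\xi_t\,g(x_t).
\]
Thus \eqref{V2} holds with $\Delta=1$. Also $z_1=\Psi(0)=0$.

The value of $x_t$ determines $t$ and $\xi_1,\ldots,\xi_{t-1}$. Indeed, all states visited lie in $(-1,1)$, so for $t\ge2$ the state $x_t$ is nonzero with sign $\xi_{t-1}$. We can therefore step back by $x_{t-1}=2x_t-\xi_{t-1}$ until we reach $0$. Hence, for $t\le T$, we may prescribe $g(x_t)\in[-1,1]^N$ as any function of $t$ and the past signs. This fixes $g$ at finitely many points, and we interpolate linearly between them.

Let $N\ge2$ be a power of two and $a=N^{-1/4}$. Let $h_1,\ldots,h_N\in\{\pm1\}^N$ be orthogonal, for instance the columns of a Sylvester--Hadamard matrix. Choose $g$ so that $z_1,z_2,\ldots$ begins with the triples
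\[
0,\ \pm a h_i,\ \pm h_N\qquad(i=1,\ldots,N-1),
\]
the signs being supplied by the noise. Let $\eta_i$ be the product of the two signs in the $i$th triple, and put $v=\sum_{i<N}\eta_ih_i$. Once $v$ is known, choose an orthonormal basis $u_1,\ldots,u_{N-1}$ of $v^\perp$. Continue with $N$ pairs $0,\pm u_k$ for each $k$, and end with $z_{T+1}=0$. Then $T=(2N+3)(N-1)$.

Consecutive nonzero vectors occur only inside the triples, so $M_T=\sum_t z_tz_{t+1}^\top=a\,v h_N^\top$. Moreover,
\begin{multline*}
S=a^2\sum_{i<N}h_ih_i^\top+(N-1)h_Nh_N^\top\\
+N\sum_{k<N}u_ku_k^\top .
\end{multline*}
Hence $Sv=\sqrt N\,v$, and the eigenvalues of $S$ on $v^\perp$ are at least $N$. On every sample path,
\[
\Tr S\le3N(N-1),\qquad\|S^{-1}\|_F^2\le2/N,
\]
so $B^2\le6(N-1)$. On the other hand,
\[
\|\hat\bK-\bK\|_F^2=\frac{a^2|v|^2|h_N|^2}{N}=\sqrt N\,(N-1).
\]
The error is therefore always at least $N^{1/4}B/\sqrt6$. For $N=1024$ and $\epsilon=1/2$, inequality \eqref{eq:main} fails with probability one. The example also shows that the exponent $1/4$ in Proposition~\ref{prop:coord}(b) cannot be lowered.

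\noindent{\bf Example 2}: Let $N=1$ and $T>16$. On $(\mathbb{Z}/T\mathbb{Z})\times\{\pm1\}$, take $F((k,s),\xi)=(k+1,\xi)$, with $\xi$ a fair sign and $x_1$ uniform. Let $\psi_1(k,s)=s$ for $k\in\{1,2\}$, and $\psi_1(k,s)=0$ otherwise. Then $\bK=0$, and \eqref{V3} holds with $\Delta=2/T$.

The states $x_1,\ldots,x_T$ visit each $k$ once, so $S=2$ and $M_T=\pm1$. The error is always $1/2$, while $B=T^{-1/2}$. Thus \eqref{eq:main} fails at $\epsilon=1/2$, by a factor that is unbounded in $T$.

\section{Conclusion}\label{sec:conclusion}

When $\Delta$ bounds the conditional variance of the residual vector, the inequality of Chen and Vaidya follows from one expanded square and the Cauchy--Schwarz and Markov inequalities. A conditional bound on each coordinate suffices for states sampled independently of the noise, but can cost a factor of order $N^{1/4}$ along a trajectory. An unconditional bound does not suffice even for one basis function.

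\end{document}
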